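# The Third Moments of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, which cubic forms are third moments of convex bodies. View a symmetric 3-tensor on $\mathbb R^n$ as an $n$-by-$n^2$ matrix. If the tensor is the third moment of an isotropic convex body, this matrix is known to have spectral norm at most $2\sqrt2$. We prove a converse: for $n\ge2$, every symmetric tensor for which this norm is at most an absolute constant $c>0$ is exactly the third moment of an isotropic convex body in $\mathbb R^n$.

The main step builds a log-concave distribution with nearly the desired third moment. We obtain it as the solution of an entropy minimization problem, in which the distribution is rewarded for cancelling the skewness of an auxiliary noise. The solution is log-concave even though the noise need not be.

## 1 Introduction

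Suppose that we are shown a cubic form and told that it is the third moment $u\mapsto\mathbb E(u\cdot X)^3$ of a uniformly random point $X$ in an isotropic convex body. On what grounds could we reject this claim?

An affine map can give a body any mean and any nondegenerate covariance, so the third moment is the first one that carries information about shape. Anderson, Goyal and Rademacher [AGR13] showed that for a simplex this information is complete. The local maxima of the third moment on the sphere point to the vertices, and this leads to an efficient learning algorithm. In this paper we ask how much structure the third moment retains when the simplex is replaced by an arbitrary convex body. The answer is that, up to a constant factor, it satisfies one spectral inequality and nothing else.

For a symmetric 3-tensor $T$ on $\mathbb R^n$, let $T_u$ be the matrix $T(u,\cdot,\cdot)$, write $T_i=T_{e_i}$, and set
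$$\sigma(T)=\max_{|u|=1}|T_u|,$$
where $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm. Thus $\sigma(T)$ is the largest singular value of $T$ as an $n$-by-$n^2$ matrix. Let $m_3(X)=\mathbb E X^{\otimes3}$. We write $m_3(K)$ when $X$ is uniform in $K$.

**Previous work.** Eldan [Eld13] introduced the supremum of $\sigma(m_3(X))$ over isotropic log-concave $X$ in his work on the Kannan–Lovász–Simonovits (KLS) conjecture. Letwin [Let26] proved that every such $X$ satisfies
$$\sigma(m_3(X))\le2\sqrt2;$$
see also [Biz26]. Chen and Klartag [CK26] proved that $|m_3(X)|^2\le4n$, and that the simplex maximizes $|m_3(K)|$ among isotropic bodies. Extensions of Letwin's bound to higher cumulants underlie the recent proofs of the KLS conjecture [BK26, BKL26, SZ26]. All of these are necessary conditions, and we are not aware of earlier work on their sufficiency.

The inverse moment problems in [GLPR12, KS16] concern recovering a body from moments that are known to come from one. Kohn, Shapiro and Sturmfels [KSS18] study algebraic relations among the moments of polytopes of a fixed combinatorial type. The classical truncated moment problem does concern existence, but it allows arbitrary measures and relies on taking mixtures, which destroy log-concavity.

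The closest analogue of our theorem that we know is the dual form of the noncommutative Khintchine inequality [LP91, HM07]. It implies that if $\sigma(T)\le1$, then some matrix-valued function $F$ of a standard Gaussian vector $G$ has spectral norm bounded by an absolute constant and satisfies $\mathbb E[G_iF(G)]=T_i$. To use such an $F$ for perturbing a log-concave density one would need it to be a Hessian, and that result does not provide this.

**Our results**

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and every symmetric 3-tensor $T$ on $\mathbb R^n$ with $\sigma(T)\le c$, there is an isotropic convex body $K\subseteq\mathbb R^n$ with $m_3(K)=T$.*

The case $n=1$ must be excluded because intervals are symmetric. If $\mathcal M_n$ is the set of third moments of isotropic convex bodies in $\mathbb R^n$, then Theorem 1 and Letwin's bound give
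$$\{T:\sigma(T)\le c\}\ \subseteq\ \mathcal M_n\ \subseteq\ \{T:\sigma(T)\le2\sqrt2\}.$$
These inclusions have several immediate consequences.

1. Every cubic form has a positive multiple in $\mathcal M_n$. So any configuration of local maxima that a cubic form can have on the sphere occurs for a convex body.
2. The set $\mathcal M_n$ is convex up to a constant: $\operatorname{conv}\mathcal M_n\subseteq(2\sqrt2/c)\mathcal M_n$.
3. The supremum, over isotropic convex bodies, of the mean of a cubic form $P(x,x,x)$ is within an absolute constant factor of $\max\{\langle P,T\rangle:\sigma(T)\le1\}$. This is a semidefinite program of polynomial size.
4. Whenever $\sum_iT_i^2$ is a positive multiple of the identity, some isotropic body has third moment proportional to $T$ and $|m_3(K)|^2=c^2n$. This is within a constant factor of the extremal value attained by the simplex.

Most of the work goes into the following approximate version for distributions. Strong log-concavity is defined in Section 2.

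**Theorem 2.** *There is an absolute constant $\rho>0$ such that, for every $n$, one can assign to each symmetric 3-tensor $S$ on $\mathbb R^n$ with $\sigma(S)\le1$ a centered, $\frac12$-strongly log-concave random vector $X_S$ satisfying*
$$\sigma\big(m_3(X_S)-\rho S\big)\le\rho/2 .$$
*The law of $X_S$ is a weakly continuous function of $S$.*

**Idea of the construction.** One would like to multiply the Gaussian density by $\exp(\epsilon S(x,x,x))$. The Hessian of the exponent is $6\epsilon S_x$, and $S_x$ can have spectral norm of order $\sqrt{\log n}$ at a typical point. For constant $\epsilon$, log-concavity can therefore fail on most of the Gaussian mass.

It is easy, on the other hand, to write down a random vector $V$ whose third moment is a negative multiple of $S$, if we do not ask for log-concavity. We treat $V$ as noise. We choose the law of $X$ to minimize its relative entropy from a Gaussian, plus a small multiple of the corresponding relative entropy for $X+V+G$, where $G$ is Gaussian. The minimizer acquires a third moment that partly cancels that of $V$. Its optimality condition expresses its potential as $|x|^2/2$ plus a small multiple of an averaged log-likelihood ratio. The logarithm of a Gaussian convolution always has Hessian bounded below, so this potential is convex everywhere.

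The effect of Hermite perturbations on entropies of independent sums was studied by Abbe and Zheng [AZ12] for Gaussian networks. Here we need estimates for a perturbation of fixed size that are uniform in the dimension.

To obtain a body we apply a construction of Ball [Bal88], which preserves the third moment about the origin up to a scalar. We add an $n$-dimensional parameter that moves the barycenter of the body without affecting the third moment of the distribution. Brouwer's theorem then makes all the moments exact.

**Idea of the analysis.** We compute the third moment of the minimizer by integrating by parts as if it were Gaussian. The obstacle is that the Hessian of its potential is bounded only from below. An upper bound on average along linear vector fields turns out to be enough. To get this bound we modify the problem in two ways: we average over the variance of $G$, and we also observe a noisy copy of $X$ alone.

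**Organization of the paper.** Section 2 collects notation and standard tools. Section 3 sets up the minimization problem, and Section 4 computes the third moment of its solution, proving Theorem 2. Section 5 passes from distributions to bodies. Section 6 centers the body and proves Theorem 1.

## 2 Preliminaries

A random vector is *isotropic* if it has mean zero and identity covariance. A body is isotropic if its uniform distribution is. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. The Jacobian of $F$ is $DF$, the standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$, and relative entropy is $\mathrm{KL}$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

For a symmetric tensor $S$, let $S(x,y)$ be the vector $S_xy$. If $\sigma(S)\le1$, then for every vector $x$ and square matrix $M$,
$$\sum_i|S_ix|^2\le|x|^2,\qquad\sum_i(\operatorname{tr}S_iM)^2\le|M|^2. \tag{1}$$
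These say that $u\mapsto S_u$ and its adjoint are contractions.

Call a smooth function *tame* if it and all its derivatives grow at most polynomially. Suppose that a random vector has moments of all orders and density $e^{-\Psi}$, with tame *potential* $\Psi$. For a tame vector field $F$, put $\delta F=F\cdot\nabla\Psi-\operatorname{div}F$. Integration by parts gives, for tame $\phi$,
$$\mathbb E[\phi\,\delta F]=\mathbb E[F\cdot\nabla\phi],\qquad \mathbb E(\delta F)^2=\mathbb E[F\cdot\nabla^2\Psi\,F]+\mathbb E\operatorname{tr}\big((DF)^2\big). \tag{2}$$
For a standard Gaussian this implies $\|\delta F\|_2^2\le\|F\|_2^2+\|DF\|_2^2$.

A density $e^{-\Psi}$ is *$\omega$-strongly log-concave* if $\nabla^2\Psi\succeq\omega I$. In that case smooth functions satisfy
$$\operatorname{Var}\phi\le\frac1\omega\|\nabla\phi\|_2^2,\qquad\text{and}\qquad\operatorname{Var}\phi\le\frac1{2\omega}\|\nabla\phi\|_2^2\quad\text{if }\mathbb E\nabla\phi=0 . \tag{3}$$
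The first inequality is from [BL76] and the second is [CFM04, Lemma 2].

The next lemma is standard. Its last inequality comes from the covariance equation of stochastic localization [Eld13].

**Lemma 3.** *Let $U\in\mathbb R^d$ have finite second moment, and let $G$ be an independent standard Gaussian. For $t\in[1,2]$, let $p_t$ be the density of $Y_t=U+\sqrt t\,G$. Let $a_t(y)$ and $\Sigma_t(y)$ be the mean and covariance of $U$ given $Y_t=y$. Then $\log p_t$ is tame and grows at most quadratically, with bounds depending only on $d$ and an upper bound on $\mathbb E|U|^2$. Moreover,*
$$Da_t=\Sigma_t/t,\qquad\nabla^2\log p_t=\Sigma_t/t^2-I/t .$$
*If $U$ has moments of all orders, then, writing $\Sigma_t$ for $\Sigma_t(Y_t)$,*
$$\mathbb E\Sigma_t\preceq2I,\qquad\int_1^2\mathbb E\Sigma_t^2\,dt\preceq8I. \tag{4}$$

*Proof.* The density $p_t$ is bounded, and Jensen's inequality gives a quadratic lower bound on $\log p_t$. The identity
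$$\mathbb E\big[e^{|U-y|^2/2t}\mid Y_t=y\big]=(2\pi t)^{-d/2}/p_t(y)$$
then shows that all conditional moments of $U$ grow polynomially in $y$. The derivatives of $\log p_t$ are polynomials in $y$ and these moments. The two formulas follow by differentiation.

Estimating $U$ by $Y_t$ gives $\mathbb E\Sigma_t\preceq tI$. For fixed $u$, both $p_t$ and $p_t\,(u\cdot a_t)$ solve the heat equation, so
$$(\partial_t-\tfrac12\Delta)\big(p_t\,(u\cdot a_t)^2\big)=-p_t|\nabla(u\cdot a_t)|^2.$$
Integrating over $y$ gives $\frac d{dt}\mathbb E\Sigma_t=t^{-2}\mathbb E\Sigma_t^2$, and (4) follows. ∎

In this setting, for tame $\phi$ and fixed $t$, let $\Phi(x)=\mathbb E\phi(x+\sqrt t\,G)$. With $\phi$ evaluated at $Y_t$ and $\Phi$ at $U$, Gaussian integration by parts gives
$$\mathbb E[G\phi\mid U]=\sqrt t\,\nabla\Phi,\qquad\mathbb E[(GG^T-I)\phi\mid U]=t\nabla^2\Phi . \tag{5}$$
Since $t\ge1$, Bessel's inequality for Hermite polynomials yields
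$$\|\Phi\|_2^2+\|\nabla\Phi\|_2^2+\tfrac12\|\nabla^2\Phi\|_2^2\le\|\phi\|_2^2. \tag{6}$$

## 3 A log-concave distribution from entropy minimization

Fix $S$ with $\sigma(S)\le1$. Let $\epsilon\in(0,1/4]$ be a small absolute constant, to be chosen at the end of Section 4. Until then, the other constants do not depend on $\epsilon$.

Let $W,W'\in\mathbb R^n$ and $G\in\mathbb R^{2n}$ be independent standard Gaussians, and set
$$V=W+W'-\epsilon S(W,W').$$
This vector is centered. In the expansion of $(u\cdot V)^3$, only terms that are even in both $W$ and $W'$ have nonzero mean. This gives $m_3(V)=-6\epsilon S$.

Given an independent $X\in\mathbb R^n$ with law $\mu$, let
$$U=(X,\,X+V),\qquad Y_t=U+\sqrt t\,G\qquad(1\le t\le2),$$
and use the notation of Lemma 3. To separate the linear and quadratic parts of $U$, write
$$\Xi=(X,W,W'),\qquad L\Xi=(X,\,X+W+W'),\qquad N(\Xi)=(0,\,-S(W,W')),$$
so that $U=L\Xi+\epsilon N$. Note that $\mathbb E NN^T\preceq I$.

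Let $g_t$ be the centered Gaussian density with covariance
$$\Lambda_t=LL^T+tI=\begin{pmatrix}(1+t)I&I\\ I&(3+t)I\end{pmatrix},\qquad tI\preceq\Lambda_t\preceq6I.$$
Let $Jx=(x,x)$ and $\hat X_t=J^T\Lambda_t^{-1}Y_t$. If $X$ were standard Gaussian and $\epsilon$ were zero, then $g_t$ would be the density of $Y_t$ and $\hat X_t$ would be $\mathbb E[X\mid Y_t]$. Inverting $\Lambda_t$ shows that $\hat X_t$ is the sum of $\alpha_tX+\beta_tV$ and an independent centered Gaussian, where
$$\alpha_t=\frac{2+2t}{t^2+4t+2}\in(0,1),\qquad\beta_t=\frac t{t^2+4t+2}\ge\frac17 .$$
Hence, if $X$ is centered and has third moments,
$$m_3(\hat X_t)=\alpha_t^3\,m_3(X)-6\epsilon\beta_t^3\,S. \tag{7}$$

We minimize the following functional over all probability measures on $\mathbb R^n$:
$$\mathcal F_S(\mu)=\mathrm{KL}(\mu\|\gamma_n)+\epsilon\int_1^2\mathrm{KL}(p_t\|g_t)\,dt .$$

**Lemma 4.** *The functional $\mathcal F_S$ has a unique minimizer $\mu_S$, which is weakly continuous in $S$. Its density is proportional to $e^{-|x|^2/2-f(x)}$, where*
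$$f(x)=\epsilon\int_1^2\mathbb E\,h_t\big(Jx+(0,V)+\sqrt t\,G\big)\,dt,\qquad h_t=\log(p_t/g_t),$$
*and $p_t$ is formed from $\mu_S$. The function $f$ is tame and $\nabla^2f\succeq-2\epsilon I$.*

*Proof.* If $\mathrm{KL}(\mu\|\gamma_n)<\infty$, then $\mu$ has finite second moment. By Lemma 3, the corresponding $h_t$ grows at most quadratically, uniformly in $t$ and $S$. So $\mathcal F_S(\mu)$ is finite. It is continuous in $S$ by dominated convergence applied to $\mathbb E h_t(Y_t)$.

The functional is jointly lower semicontinuous in $(S,\mu)$ and strictly convex in $\mu$. It dominates $\mathrm{KL}(\cdot\|\gamma_n)$, whose sublevel sets are weakly compact. This proves existence and uniqueness. If $S_k\to S$, then
$$\mathcal F_{S_k}(\mu_{S_k})\le\mathcal F_{S_k}(\mu_S)\to\mathcal F_S(\mu_S).$$
So the sequence $\mu_{S_k}$ is precompact, and each of its limit points equals $\mu_S$.

Now let $\mu=\mu_S$. The function $f$ is tame because it is an average of Gaussian convolutions of functions of quadratic growth. By Lemma 3, $h_t(y)+|y|^2/2$ is convex. Since $|Jx|^2=2|x|^2$, we get $\nabla^2f\succeq-2\epsilon I$.

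Take $\nu$ with $\mathrm{KL}(\nu\|\gamma_n)<\infty$, and let $p_t^s$ be formed from $(1-s)\mu+s\nu$. Then
$$\mathrm{KL}(p_t^s\|g_t)=\int h_t\,p_t^s+\mathrm{KL}(p_t^s\|p_t).$$
The last term is the integral of $r\log r-r+1$ against $p_t$, where $r=1+s(p_t^1/p_t-1)$. After division by $s$, this integrand decreases to zero as $s\downarrow0$. Also, $\mathrm{KL}(p_t^1\|p_t)$ is bounded in $t$ by Lemma 3. Hence $\int_1^2\mathrm{KL}(p_t^s\|p_t)\,dt=o(s)$.

Minimality of $\mu$ and convexity of $\mathrm{KL}(\cdot\|\gamma_n)$ now give
$$\mathrm{KL}(\mu\|\gamma_n)+\int f\,d\mu\ \le\ \mathrm{KL}(\nu\|\gamma_n)+\int f\,d\nu .$$
Choose $\nu$ proportional to $e^{-f}\gamma_n$, which is allowed by the Hessian bound. The inequality becomes $\mathrm{KL}(\mu\|\nu)\le0$, so $\mu=\nu$. ∎

From now on $X=X_S$ has law $\mu_S$. Both $X$ and $\Xi$ are $(1-2\epsilon)$-strongly log-concave. Lemma 3 and $\Lambda_t\succeq tI$ give $\nabla^2h_t\preceq\Sigma_t$, so
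$$\nabla f(X)=\epsilon\int_1^2\mathbb E[J^T\nabla h_t(Y_t)\mid X]\,dt,\qquad\nabla^2f(X)\preceq\epsilon\int_1^2\mathbb E[J^T\Sigma_tJ\mid X]\,dt. \tag{8}$$

## 4 Computing the third moment of the minimizer

We also regard $f$ as a function of $\Xi$, so that the potential of $\Xi$ has gradient $\Xi+\nabla f$. For a constant vector $v\in\mathbb R^{3n}$ and a tame function $\Theta$, (2) reads
$$\mathbb E[(v\cdot\Xi)\,\Theta(U)]=\mathbb E[(L+\epsilon DN)v\cdot\nabla\Theta(U)]-\mathbb E[(v\cdot\nabla f)\,\Theta(U)]. \tag{9}$$
The matrix $DN$ can have large spectral norm. We avoid this by applying it only to vector fields whose derivatives we control.

**Lemma 5.** *For a tame vector field $F=F(\Xi)$ of the appropriate dimension, each of $\|DN\,F\|_2$ and $\|DN^TF\|_2$ is at most $4(\|F\|_2+\|DF\|_2)$. In particular, for constant matrices $M$, each of $\|DN\,M\|_2$ and $\|M\,DN\|_2$ is at most $4|M|$.*

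*Proof.* Each of the two vectors consists of one term $S(W,\cdot)$ and one term $S(W',\cdot)$, applied to blocks of $F$. By symmetry, it is enough to show $\|S(W,F)\|_2\le2(\|F\|_2+\|DF\|_2)$ when $F$ takes values in $\mathbb R^n$. Taking divergences and derivatives in $W$ only,
$$S(W,F)_i=\delta_W(S_iF)+\operatorname{tr}(S_iD_WF).$$
By (2) and (1), the first terms form a vector of squared $L^2$ norm at most $\|F\|_2^2+\|DF\|_2^2$. By (1), the second terms form a vector of squared $L^2$ norm at most $\|DF\|_2^2$. The statement about matrices follows by treating columns or rows separately. ∎

**Lemma 6.** *We have $\mathbb EX=0$ and $\mathbb E\nabla h_t(Y_t)=0$. If $\epsilon$ is small enough, then for unit vectors $u$ and $v$,*
$$\|v\cdot\nabla h_t(Y_t)\|_2\le C\epsilon,\qquad\|u\cdot\nabla f(X)\|_2\le C\epsilon^2,\qquad\mathbb E(u\cdot X)^2=1+O(\epsilon^2).$$

*Proof.* By (2), $\mathbb EX=-\mathbb E\nabla f$ and $\mathbb E\nabla h_t=\Lambda_t^{-1}J\,\mathbb EX$. Since $J^T\Lambda_t^{-1}J=\alpha_tI$, (8) gives $(1+\epsilon\int\alpha_t\,dt)\,\mathbb EX=0$. This proves the first sentence.

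Let $\eta=\max_{|u|=1}\|u\cdot\nabla f\|_2$, which is finite. Fix $t$, a unit vector $w\in\mathbb R^{2n}$, and a tame $\phi$ with $\|\phi(Y_t)\|_2\le1$. By (5),
$$\mathbb E[(w\cdot Y_t)\phi]=\mathbb E[(L^Tw\cdot\Xi)\Phi]+\epsilon\,\mathbb E[(w\cdot N)\Phi]+t\,\mathbb E[w\cdot\nabla\Phi].$$
By (9), (6) and Lemma 5, the first term is $\mathbb E[LL^Tw\cdot\nabla\Phi]+O(\epsilon+\eta)$. The second is $O(\epsilon)$. Since $\mathbb E\nabla\Phi=\mathbb E\nabla\phi$, applying (2) to $Y_t$ gives
$$\mathbb E[(\Lambda_tw\cdot\nabla h_t)\phi]=\mathbb E[(w\cdot Y_t)\phi]-\mathbb E[\Lambda_tw\cdot\nabla\phi]=O(\epsilon+\eta).$$
Taking $\phi$ proportional to $\Lambda_tw\cdot\nabla h_t$ shows that $\|v\cdot\nabla h_t\|_2\le C(\epsilon+\eta)$ for all unit $v$. Then (8) gives $\eta\le C\epsilon(\epsilon+\eta)$, so $\eta\le C\epsilon^2$ for small $\epsilon$.

Finally, $\mathbb E(u\cdot X)^2=1-\mathbb E[(u\cdot X)(u\cdot\nabla f)]$ by (2), and $\|u\cdot X\|_2\le\sqrt2$ by (3). ∎

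For a standard Gaussian, a centered quadratic form equals $\delta$ of the corresponding linear field. The next lemma shows that this is nearly true for $\Xi$. It is where we use the first block of $U$ and the average over $t$.

**Lemma 7.** *Let $P$ be a symmetric $3n$-by-$3n$ matrix and let $Q=\Xi\cdot P\Xi$. Then*
$$\|Q-\mathbb EQ-\delta(P\Xi)\|_2\le C\sqrt\epsilon\,|P|.$$

*Proof idea:* Expand the square. Strong log-concavity and Lemma 6 control everything except an average of $\nabla^2f$, which we bound by conditioning on $Y_t$.

*Proof.* Assume $|P|=1$. We first show
$$\mathbb E[P\Xi\cdot\nabla^2f\,P\Xi]\le C\epsilon. \tag{10}$$
Write the first block of $P\Xi$ as $AX+A'\binom{W}{W'}$. By independence, the left side of (10) is
$$\mathbb E[AX\cdot\nabla^2f(X)AX]+\langle\mathbb E\nabla^2f(X),A'A'^T\rangle .$$
The second term is at most $4\epsilon$ by (8) and (4).

Since $X$ is the first block of $U$, we have $JAX=MU$ for a matrix $M$ with $|M|\le\sqrt2$. By (8), the first term is at most $\epsilon\int_1^2\mathbb E[MU\cdot\Sigma_tMU]\,dt$. Conditioning on $Y_t$,
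$$\mathbb E[MU\cdot\Sigma_tMU]=\mathbb E\langle\Sigma_tM,M\Sigma_t\rangle+\mathbb E[Ma_t\cdot\Sigma_tMa_t].$$
The first summand is at most $\frac12\mathbb E(|\Sigma_tM|^2+|M\Sigma_t|^2)$, whose integral over $t$ is at most $16$ by (4).

For the second summand, note that $\delta_G(Ma_t)=Ma_t\cdot G-\operatorname{tr}(M\Sigma_t)/\sqrt t$, and the trace is a function of $Y_t$. Since $U=Y_t-\sqrt t\,G$,
$$Ma_t\cdot\Sigma_tMa_t=\operatorname{Var}(Ma_t\cdot U\mid Y_t)=t\operatorname{Var}\big(\delta_G(Ma_t)\mid Y_t\big).$$
By (2) in the variable $G$, the mean of this is at most $t\,\mathbb E|Ma_t|^2+\mathbb E|M\Sigma_t|^2$. Here $\mathbb E|Ma_t|^2\le\mathbb E|MU|^2=2\,\mathbb E|AX|^2\le C$, and the last term is integrated using (4). This proves (10).

By Lemma 6, $\mathbb E|P\Xi|^2=1+O(\epsilon^2)$ and $\mathbb E\nabla Q=0$. So (3), (2) and (10) give
$$\operatorname{Var}Q\le2+C\epsilon,\qquad\mathbb E[(Q-\mathbb EQ)\,\delta(P\Xi)]=2\,\mathbb E|P\Xi|^2\ge2-C\epsilon,\qquad\|\delta(P\Xi)\|_2^2\le2+C\epsilon .$$
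Expanding the square finishes the proof. ∎

**Lemma 8.** *Let $A$ be a symmetric $n$-by-$n$ matrix, and let $\phi$ be tame with $\mathbb E\phi(Y_t)=0$. Then*
$$\big|\mathbb E[(X\cdot AX-\hat X_t\cdot A\hat X_t)\,\phi(Y_t)]\big|\le C\sqrt\epsilon\,|A|\,\|\phi(Y_t)\|_2 .$$

*Proof.* Assume $|A|=\|\phi\|_2=1$, and let $H=\mathbb E\nabla^2\Phi(U)$. We show that the correlation of each of the two quadratic forms with $\phi$ is $\langle JAJ^T,H\rangle+O(\sqrt\epsilon)$. We use (6) and $\mathbb E\Phi=0$ throughout.

Let $M$ be a constant $2n$-by-$3n$ matrix. Apply (9) to the $i$th row of $M$ with $\Theta=\partial_i\Phi$, and sum over $i$:
$$\begin{aligned}\mathbb E[M\Xi\cdot\nabla\Phi]&=\langle ML^T,H\rangle+\epsilon\,\mathbb E\langle M\,DN^T,\nabla^2\Phi\rangle-\mathbb E[M\nabla f\cdot\nabla\Phi]\\&=\langle ML^T,H\rangle+O(\epsilon|M|).\end{aligned} \tag{11}$$
The error bound comes from Lemmas 5 and 6.

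Next, let $P$ be symmetric. Using Lemma 7 and (2), and then Lemma 5 and (11),
$$\begin{aligned}\mathbb E[(\Xi\cdot P\Xi)\Phi]&=\mathbb E[(L+\epsilon DN)P\Xi\cdot\nabla\Phi]+O(\sqrt\epsilon|P|)\\&=\langle LPL^T,H\rangle+O(\sqrt\epsilon|P|).\end{aligned} \tag{12}$$
For $P=\operatorname{diag}(A,0,0)$ we have $LPL^T=JAJ^T$. This settles the form $X\cdot AX$.

The other form is $Y_t\cdot BY_t$, where $B=\Lambda_t^{-1}JAJ^T\Lambda_t^{-1}$ and $|B|\le2$. By (5),
$$\mathbb E[(Y_t\cdot BY_t)\phi]=\mathbb E[(U\cdot BU)\Phi]+2t\,\mathbb E[BU\cdot\nabla\Phi]+t^2\langle B,H\rangle .$$
We may replace $U$ by $L\Xi$ in the factors $U\cdot BU$ and $BU$, at a cost of $O(\epsilon)$. For $BU$ this follows from $\|BN\|_2\le|B|$. For $U\cdot BU$, the difference $U\cdot BU-L\Xi\cdot BL\Xi$ has gradient
$$2\epsilon\,(L^TBN+DN^TBU)$$
as a function of $\Xi$. By Lemma 5, $\|BU\|_2+\|B\,DU\|_2\le C$, and a second application gives $\|DN^TBU\|_2\le C$. So the difference has variance $O(\epsilon^2)$ by (3), which suffices because $\mathbb E\Phi=0$.

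Now (12) with $P=L^TBL$ and (11) with $M=BL$ give
$$\mathbb E[(Y_t\cdot BY_t)\phi]=\langle LL^TBLL^T+2tBLL^T+t^2B,\ H\rangle+O(\sqrt\epsilon).$$
Since $H$ is symmetric, the main term is $\langle\Lambda_tB\Lambda_t,H\rangle=\langle JAJ^T,H\rangle$. ∎

*Proof of Theorem 2.* Lemmas 4 and 6 give everything except the third moment. Let $u$ be a unit vector, let $A$ be symmetric with $|A|=1$, and put $\phi_t=Ju\cdot\nabla h_t$. By Lemma 6, $\phi_t(Y_t)$ has mean zero and $L^2$ norm $O(\epsilon)$.

Since $X$ is centered, (2) and (8) give
$$\langle m_3(X)_u,A\rangle=-\mathbb E[(X\cdot AX)(u\cdot\nabla f)]=-\epsilon\int_1^2\mathbb E[(X\cdot AX)\,\phi_t(Y_t)]\,dt .$$
With respect to the law of $Y_t$, the constant field $Ju$ has $\delta(Ju)=u\cdot\hat X_t-\phi_t$. Since $\hat X_t$ is centered, (2) gives
$$\mathbb E[(\hat X_t\cdot A\hat X_t)\,\phi_t(Y_t)]=\langle m_3(\hat X_t)_u,A\rangle .$$
Apply Lemma 8, maximize over $u$ and $A$, and substitute (7). We get
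$$\sigma\left(\Big(1+\epsilon\int_1^2\alpha_t^3\,dt\Big)m_3(X)-6\epsilon^2\Big(\int_1^2\beta_t^3\,dt\Big)S\right)\le C\epsilon^{5/2}.$$
Set $\rho=6\epsilon^2\int\beta_t^3\,dt\big/\big(1+\epsilon\int\alpha_t^3\,dt\big)$, which is at least $3\epsilon^2/343$. For a small enough absolute constant $\epsilon$, the error is at most $\rho/2$. ∎

## 5 From a distribution to a convex body

In [AGR13], a radial rescaling turns the uniform distribution in a simplex or an $\ell_p$ ball into a more convenient log-concave distribution. Here we need to go in the opposite direction.

Let $Z\in\mathbb R^n$, $n\ge2$, be centered, with a positive, smooth, log-concave density $e^{-\psi}$. For a unit vector $\theta$ and $p>0$, define
$$I_p(\theta)=\int_0^\infty r^{p-1}e^{\psi(0)-\psi(r\theta)}\,dr,\qquad r_p(\theta)=(pI_p(\theta))^{1/p}.$$
We use four known facts. The first three can be found in [BGVV14, Sections 2.2 and 2.5].

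- **(F1)** The function $r_p$ is the radial function of a convex body, introduced by Ball [Bal88]. For $p\le q$ we have $(p/q)\,r_q\le r_p\le e^{n/p-n/q}\,r_q$.
- **(F2)** The function $p\mapsto I_p(\theta)/\Gamma(p)$ is log-concave (Borell).
- **(F3)** $\psi\ge\psi(0)-n$ (Fradelizi).
- **(F4)** $\|\psi(Z)-\mathbb E\psi(Z)\|_4\le C\sqrt n$ (Bobkov and Madiman [BM11]).

Let $K(Z)$ be the body with radial function $r_{n+3}$. For $k=0,1,2,3$, let $w_k=(r_{n+3}/r_{n+k})^{n+k}$, evaluated at $\theta=Z/|Z|$. Then $w_3=1$, and $e^{-3}\le w_k\le e^3$ by (F1). Integration in polar coordinates shows that, for a homogeneous polynomial $P$ of degree $k$,
$$\frac1{\operatorname{vol}K(Z)}\int_{K(Z)}P=\frac{\mathbb E[P(Z)w_k]}{\mathbb Ew_0}. \tag{13}$$
In particular, $m_3(K(Z))=m_3(Z)/\mathbb Ew_0$. However, $K(Z)$ need not be centered. Translating it by a vector $b$ can change its third moment by a tensor with $\sigma$-norm of order $\sqrt n\,|b|$, so we need precise information about the barycenter.

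**Lemma 9.** *Suppose also that $\operatorname{Cov}Z\preceq5I$. Then the barycenter of $K(Z)$ is a positive multiple of a vector within distance $C\log n$ of $\operatorname{Cov}(\psi(Z),Z)$.*

*Proof.* By (13), the barycenter is a positive multiple of $\mathbb E[Zw_1]$. Subtract a constant from $\psi$ so that $\psi(0)=0$.

Fix $\theta$. Put $\ell(p)=\log(pI_p)$ and $\kappa(p)=p\ell'(p)-\ell(p)$, so that $(\log r_p)'=\kappa(p)/p^2$. For $p\ge1$, Hölder's inequality and (F2) give
$$0\le(\log I_p)''\le(\log\Gamma)''(p)\le2/p.$$
Hence $|\kappa'|=|p\ell''|\le2$, and
$$\log w_1=(n+1)\int_{n+1}^{n+3}\frac{\kappa(p)}{p^2}\,dp=\frac2{n+3}\big(\kappa(n)+O(1)\big).$$

Given $\theta$, the variable $\tau=\log|Z|$ has density $k(\tau)=e^{n\tau-\psi(e^\tau\theta)}/I_n$. Its mean and variance are the first two derivatives of $\log I_p$ at $p=n$. Therefore
$$\kappa(n)=\mathbb E[\psi(Z)\mid\theta]+1-\log n+\int k\log k .$$
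The variance is at most $2/n$, so $\int k\log k\ge-C$. By convexity and (F3), $r\,\partial_r\psi(r\theta)\ge\psi(r\theta)\ge-n$. Thus $(\log k)'\le2n$, and integrating to the left of any point gives $k\le2n$. We conclude that $\kappa(n)=\mathbb E[\psi(Z)\mid\theta]+O(\log n)$.

Write $\bar\psi=\psi(Z)-\mathbb E\psi(Z)$. We have shown that $\log w_1=a+\zeta$, where $a$ is a constant and
$$\zeta=\frac2{n+3}\big(\mathbb E[\bar\psi\mid\theta]+O(\log n)\big).$$
By (F4), $\|\zeta\|_4\le C/\sqrt n$. Since $|\log w_1|\le3$, both $a$ and $\zeta$ are bounded by absolute constants. Hence $w_1=e^a(1+\zeta+O(\zeta^2))$. For every unit vector $u$, Cauchy–Schwarz now gives
$$\mathbb E[(u\cdot Z)w_1]=\frac{2e^a}{n+3}\Big(\mathbb E\big[\bar\psi\ \mathbb E[u\cdot Z\mid\theta]\big]+O(\log n)\Big).$$

Finally, (F2) at $p=n,n+1,n+2$ gives $\operatorname{Var}(|Z|\mid\theta)\le\frac1n\mathbb E[|Z|^2\mid\theta]$. So $\|u\cdot Z-\mathbb E[u\cdot Z\mid\theta]\|_2\le\sqrt{5/n}$. By (F4), replacing $\mathbb E[u\cdot Z\mid\theta]$ by $u\cdot Z$ changes the expression in parentheses by $O(1)$. ∎

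## 6 Centering the body

By Lemma 9, we need a way to change $\operatorname{Cov}(\psi(Z),Z)$ while keeping $m_3(Z)$ fixed. We use a planar distribution with a dependence that its first three moments do not detect.

Let $e^{-\varphi}$ be the probability density on $\mathbb R$ with $\varphi(x)=x^2+\cos x+\text{const}$, so that $1\le\varphi''\le3$. The even functions $1,x^2,\varphi$ are linearly independent. So there is an even, smooth, compactly supported $\chi$ with
$$\int\chi e^{-\varphi}=\int x^2\chi e^{-\varphi}=0,\qquad\int\varphi\chi e^{-\varphi}>0 .$$
Scale $\chi$ down so that
$$e^{-\varphi(x)}\,\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,\big(1+\chi(x)\sin s\big)$$
is a positive density on $\mathbb R^2$ whose potential has Hessian between $\frac12I$ and $4I$.

Let $(\Pi_i,s_i)$, $i=1,\dots,n$, be independent with this density. Then $\Pi_i$ has density $e^{-\varphi}$ and $s_i$ is standard Gaussian. Parity and the conditions on $\chi$ give
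$$\mathbb E[\Pi_is_i]=0,\qquad m_3\big((\Pi_i,s_i)\big)=0,\qquad c_0:=\mathbb E[\varphi(\Pi_i)s_i]>0 .$$

Take a standard Gaussian $s_0$ and the vector $X_S$ of Theorem 2, independent of each other and of these pairs. For $\sigma(S)\le1$, $|z|\le1$ and $\lambda\in(0,1]$, define
$$\xi=s_0+\frac1{\sqrt n}\sum_{i=1}^ns_i,\qquad Z=Z(S,z)=\Pi+\lambda X_S+\xi z .$$
The vector $Z$ is centered. It is log-concave, being a linear image of a log-concave vector. It satisfies
$$\operatorname{Cov}Z\preceq5I,\qquad m_3(Z)=\lambda^3m_3(X_S). \tag{14}$$

The density of $Z$ at $y$ is $\mathbb E\,\pi_s(y-\lambda X_S-\xi z)$, where $\pi_s$ is the conditional density of $\Pi$ given $s_1,\dots,s_n$. This is positive, smooth in $y$, and jointly continuous in $(y,S,z)$. It is bounded by $e^{-|y|}$ times a constant depending only on $n$, because $\pi_s$ has such a bound and $X_S$ and $\xi$ have uniformly bounded exponential moments. By dominated convergence, $m_3(Z)$, $\mathbb Ew_0$ and the moments of $K(Z)$ are continuous in $(S,z)$.

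Let $b(S,z)$ be the barycenter of $K(Z)$.

**Lemma 10.** *There are absolute constants $\lambda\in(0,1]$ and $n_0$ such that $z\cdot b(S,z)>0$ whenever $n\ge n_0$, $\sigma(S)\le1$ and $|z|=1$.*

*Proof.* Let $\psi_0$, $\psi_1$ and $\psi$ be the potentials of $\Pi$, $Z_1=\Pi+\lambda X_S$ and $Z$. Since $\psi_0(x)=\sum_i\varphi(x_i)$ and $\varphi$ is even,
$$\operatorname{Cov}(\psi_0(\Pi),\,z\cdot Z)=c_0\sqrt n .$$
We compare $\psi_0(\Pi)$ with $\psi(Z)$ in two steps.

First, $\nabla\psi_1(Z_1)=\mathbb E[\nabla\psi_0(\Pi)\mid Z_1]$. Hence $\|\nabla\psi_1(Z_1)\|_2\le C\sqrt n$. As conditional expectation is the best $L^2$ predictor, we also have
$$\|\nabla\psi_1(Z_1)-\nabla\psi_0(\Pi)\|_2\le\|\nabla\psi_0(Z_1)-\nabla\psi_0(\Pi)\|_2\le C\lambda\sqrt n .$$
Applying (3) to the vector $(\Pi,X_S)$ gives
$$\operatorname{Var}\big(\psi_1(Z_1)-\psi_0(\Pi)\big)\le C\lambda^2n.$$

Second, let $k_1(\cdot\mid y)$ and $k(\cdot\mid y)$ be the conditional densities of $\xi$ given $Z_1=y$ and given $Z=y$. The map $(Z_1,\xi)\mapsto(Z,\xi)$ preserves volume, so
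$$\psi(Z)-\psi_1(Z_1)=\log k(\xi\mid Z)-\log k_1(\xi\mid Z_1).$$
Given $X_S,s_1,\dots,s_n$, the log-density of $(Z_1,\xi)$ has Hessian at least $-4I$. Mixtures of log-convex functions are log-convex, so the same bound holds without conditioning. Restricting to lines with directions $(0,1)$ and $(-z,1)$ shows that $\log k_1$ and $\log k$ have second derivative at least $-8$.

A probability density on $\mathbb R$ with this property is at most $2$, as one sees by integrating its Gaussian lower bound around any point. In the other direction, $\mathbb E[e^{-|\xi|}/k(\xi\mid Z)]=2$, and likewise for $k_1$. Since $\xi$ has variance $2$, both logarithms have $L^2$ norm $O(1)$. Thus $\|\psi(Z)-\psi_1(Z_1)\|_2\le C$.

Combining the two steps,
$$\operatorname{Cov}(\psi(Z),\,z\cdot Z)\ge(c_0-C\lambda)\sqrt n-C .$$
Choose $\lambda$ with $C\lambda\le c_0/2$. For large $n$, the right side exceeds the error $C\log n$ in Lemma 9. ∎

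*Proof of Theorem 1.* Suppose first that $n\ge n_0$. Let $M=M(S,z)$ be the second moment matrix of $K(Z)$ about the origin. It is positive definite, and $M\preceq5e^6I$ by (13) and (14). Define the tensor
$$R(S,z)=(\mathbb Ew_0)\;T\big(M^{1/2}\,\cdot\,,\,M^{1/2}\,\cdot\,,\,M^{1/2}\,\cdot\,\big).$$
Then $\sigma(R)\le C\sigma(T)$, which is at most $\rho\lambda^3/2$ if $c$ is small enough.

Let $\operatorname{proj}$ be the nearest point map onto the Euclidean unit ball. Consider the map
$$(S,z)\ \longmapsto\ \left(S-\frac{m_3(X_S)}\rho+\frac{R(S,z)}{\rho\lambda^3},\ \ \operatorname{proj}\big(z-b(S,z)\big)\right).$$
It is continuous, and by Theorem 2 it sends $\{\sigma(S)\le1\}\times\{|z|\le1\}$ into itself. By Brouwer's theorem it has a fixed point $(S,z)$.

If $b(S,z)\ne0$, then the second coordinate forces $|z|=1$ and makes $b(S,z)$ a negative multiple of $z$. This contradicts Lemma 10, so $K(Z)$ is centered. The first coordinate gives $m_3(Z)=\lambda^3m_3(X_S)=R(S,z)$. By (13), the body $K=M^{-1/2}K(Z)$ is isotropic and has $m_3(K)=T$.

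For each of the finitely many dimensions $2\le n<n_0$, it is enough to realize all $T$ in some neighborhood of zero. Choose a smooth even function $r$ on the unit sphere that takes two different constant values on two nonempty open sets. Take it close enough to $1$ in $C^2$ that it is the radial function of a convex body $K_0$ with positive curvature. No nonzero polynomial of degree at most three vanishes on $\partial K_0$. Indeed, such a polynomial would vanish on two concentric spheres, and hence at four points of every line through the origin.

Let $P_j$ be a basis of the polynomials of degree at most three. For small $y=(y_j)$, the function $r(\theta)+\sum_jy_jP_j(r(\theta)\theta)$ is the radial function of a convex body $K_y$. The Jacobian of $y\mapsto(\int_{K_y}P_i)_i$ at zero has entries
$$\int_{S^{n-1}}P_i(r(\theta)\theta)\,P_j(r(\theta)\theta)\,r(\theta)^{n-1}\,d\theta ,$$
so it is positive definite. By the inverse function theorem, every sufficiently small change in the integrals $\int_{K_0}P_i$ is realized by a convex body. This property is preserved by the linear map that makes $K_0$ isotropic. Since $K_0$ is symmetric, its third moment is zero. So we can keep the volume, mean and covariance fixed and prescribe any sufficiently small third moment. Decreasing $c$ completes the proof. ∎

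## 7 Conclusion

Up to an absolute constant, a single singular value decides whether a cubic form is the third moment of an isotropic convex body. Our proof shows existence only, and we have not tried to optimize $c$. Several questions are open. Given $T$, can one sample efficiently from a body, or a log-concave distribution, with that third moment? What is the largest possible $c$? Is there an analogue for higher orders? For example, is a symmetric 4-tensor the fourth cumulant of an isotropic log-concave distribution whenever its $n$-by-$n^3$ and $n^2$-by-$n^2$ matrices both have spectral norm below an absolute constant?
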